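# The Number of Decompositions Required by Hierarchical Overlapping Coordination on Flow Networks

Claude

*Autonomous unpublished manuscript*

Hierarchical overlapping coordination (HOC) solves a large optimization problem by cycling through several decompositions of it. Its standard convergence conditions concern two decompositions. We determine how many can be required for uncapacitated flow networks, when convergence is demanded for all separable, smooth, strongly convex costs. Consider networks of maximum degree $\Delta\ge3$ on which some family of decompositions converges with subproblems of at most $\ell$ nodes. For fixed $\Delta$, we prove that $O((\Delta-1)^{\ell/4})$ decompositions always suffice, with subproblems bounded in terms of $\Delta$ and $\ell$. This order is optimal, even if a subproblem may contain a small fraction $c(\Delta,\ell)$ of the whole network. For every $k\ge2$ we also construct networks of degree three on which $k+1$ decompositions converge with bounded subproblems, at a rate independent of network size, whereas $k$ decompositions require a subproblem of linear size.

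## Nomenclature

| Symbol | Meaning |
|---|---|
| $A$ | node–arc incidence matrix of the network $G$ |
| $b$ | $\Delta-1$ |
| $k$ | number of decompositions |
| $L_t$ | set of linking arcs of decomposition $t$ |
| $\ell$ | bound on the lengths of a set of cycles that spans $Z$ |
| $n$ | number of nodes of $G$ |
| $Q$ | auxiliary graph whose small subgraphs have few cycles |
| $X$, $N$ | auxiliary expander and its number of vertices |
| $Z$ | space of circulations, $\ker A$ |
| $Z_t$ | space of circulations that vanish on $L_t$ |
| $\Delta$ | bound on the node degrees of $G$ |

## I. Introduction

Many large design models contain conservation laws for mass, current, or heat. The basic model of this kind is the flow problem

$$\min_x\ f(x)=\sum_{e}f_e(x_e)\quad\text{subject to}\quad Ax=d \tag{1}$$

Here $A$ is the incidence matrix of a connected simple network $G$ with $n$ nodes. Arcs are oriented arbitrarily, flows are unrestricted, and the constraints are assumed feasible. Each $f_e$ is differentiable and $\mu$-strongly convex, with a $\Lambda$-Lipschitz derivative.

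A decomposition divides the constraints into groups. Once the variables shared by different groups are fixed, the groups become independent subproblems that can be solved in parallel. Hierarchical overlapping coordination (HOC) applies several decompositions in turn. The size of the subproblems governs the work of each processor, and the number of decompositions is the number of sequential stages in a sweep. We call a family of decompositions *convergent* if HOC converges to the solution of Problem (1) for every such cost and every feasible start.

HOC originates with Macko and Haimes (Ref. 1). Rank conditions that ensure convergence were given by Park et al. for linear constraints (Ref. 2) and by Michelena et al. for nonlinear convex constraints (Ref. 3). Reference 3 allows two or more decompositions, but its theorems, its partitioning heuristic, and its examples use two. This leaves open whether a sharper condition or a better heuristic could make two decompositions, or some other fixed number, adequate for every sparse problem that can be coordinated with small subproblems at all.

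We show that no fixed number is adequate, and we find the order of the number required.

1) Suppose that $G$ has degree at most $\Delta\ge3$ and admits some convergent family with subproblems of at most $\ell$ nodes. Then $O_\Delta((\Delta-1)^{\ell/4})$ decompositions suffice, with subproblems of at most $2(\Delta-1)^{\lceil\ell/2\rceil}$ nodes (Theorem 4.4).

2) For $\ell\ge52$, arbitrarily large networks in this class require $\Omega_\Delta((\Delta-1)^{\ell/4})$ decompositions, even when subproblems may have $cn$ nodes for a suitable $c=c(\Delta,\ell)>0$ (Theorem 6.1).

3) For every $k\ge2$, there are networks of degree three on which passing from $k$ to $k+1$ decompositions lowers the necessary subproblem size from $\Omega_k(n)$ to $O_k(1)$ (Theorem 6.2).

We also characterize the convergent pairs on networks without bridges (Theorem 3.1).

The closest earlier work is in graph theory. Alon et al. (Ref. 4) studied how many subgraphs with bounded components are needed to cover the edges of a graph of bounded degree. For cubic graphs two suffice, with components of at most five edges (Ref. 5). Our lower bounds in degree three therefore do not come from variables that link in every decomposition. They arise because the subproblems must generate all circulations.

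Cycle bases that use each edge few times were constructed by Freedman and Hastings (Ref. 6), Knauer (Ref. 7), and Geniet and Giocanti (Ref. 8). Those bases may contain long cycles, and so they do not give bounded subproblems. Greedy coloring of a basis of short cycles gives $O_\Delta(\ell(\Delta-1)^{\ell/2})$ decompositions, roughly the square of the correct number. Our upper bound uses the local lemma to build partitions, as do Krauthgamer and Lee (Ref. 9), together with iterated random coloring (Ref. 10). Our lower bounds count the cycle rank that small subgraphs can capture, in the spirit of Ref. 4 and of Elek's work on combinatorial cost (Ref. 11).

## II. Hierarchical Overlapping Coordination on Networks

The constraints of Problem (1) are indexed by nodes. A *decomposition* is thus a partition of the nodes. Its parts are the *subproblems*, and the size of a subproblem is its number of nodes. The *linking arcs* $L_t$ of decomposition $t$ are the arcs that join different parts. Define

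$$Z=\ker A,\qquad Z_t=\{z\in Z: z_e=0\text{ for all }e\in L_t\}$$

Declaring further arcs to be linking would only shrink $Z_t$.

A cycle may traverse arcs in either direction and is identified with a unit circulation around it. The space $Z_t$ is spanned by the cycles that lie within a single subproblem. The *cycle rank* of a graph is the dimension of its circulation space. It equals the number of arcs, minus the number of nodes, plus the number of components. All norms are Euclidean.

### A. Generic HOC Algorithm

*Step 1.* Choose $k$ decompositions and a feasible flow $x^0$.

*Step 2.* For $t=1,\dots,k$, let $x^t$ minimize $f$ over $x^{t-1}+Z_t$. This minimization separates over the subproblems of decomposition $t$.

*Step 3.* Replace $x^0$ by $x^k$ and return to step 2.

One execution of step 2 is called a *sweep*.

### B. Properties of HOC

The following is a standard fact about subspace correction (see Ref. 12). We include its short proof.

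**Proposition 2.1.** A family is convergent if and only if

$$Z_1+\cdots+Z_k=Z \tag{2}$$

Moreover, suppose that every $z\in Z$ can be written as

$$z=\sum_t z_t,\qquad z_t\in Z_t,\qquad \sum_t\|z_t\|^2\le S\|z\|^2 \tag{3}$$

Then each sweep multiplies the optimality gap by at most $B/(B+1)$, where $B=4k^2S\Lambda^2/\mu^2$.

*Proof.* If Eq. (2) fails, choose a nonzero $z\in Z$ orthogonal to every $Z_t$. For $f(x)=\frac12\|x-x^0-z\|^2$ the algorithm remains at $x^0$, although the solution is $x^0+z$.

If Eq. (2) holds, then Eq. (3) holds for some $S$. Let $x^*$ be the solution, $\delta=f(x^0)-f(x^k)$, and $\Gamma=f(x^k)-f(x^*)$. Because $\nabla f(x^t)\perp Z_t$, strong convexity gives $\sum_t\|x^t-x^{t-1}\|^2\le2\delta/\mu$. Hence $\|x^k-x^t\|^2\le2k\delta/\mu$. Also, $z=x^k-x^*$ satisfies $\|z\|^2\le2\Gamma/\mu$. Splitting $z$ as in Eq. (3), we obtain

$$\Gamma\le\langle\nabla f(x^k),z\rangle=\sum_t\langle\nabla f(x^k)-\nabla f(x^t),z_t\rangle\le\frac{2k\Lambda}{\mu}\sqrt{S\delta\Gamma}$$

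Thus $\Gamma\le B\delta$, which is the stated contraction. □

**Corollary 2.2.** A convergent family with subproblems of size at most $\ell$ exists if and only if the cycles of length at most $\ell$ span $Z$.

*Proof.* A cycle within such a subproblem has length at most $\ell$. Conversely, use one decomposition for each short cycle, with the nodes outside that cycle as singletons. □

*Remark 2.3.* The condition of Ref. 3 requires a row basis of $A$ to remain independent when the unit vectors of the linking variables are appended. For Problem (1) it fails as soon as a decomposition has two parts. Indeed, the rows of $A$ in one part sum to a nonzero vector supported on linking arcs. We use the exact condition (2), so that our lower bounds apply to every possible sufficient condition for convergence.

## III. Convergence with Two Decompositions

The flow on a bridge is determined by the constraints, and in this section we assume that $G$ has no bridges. Let $\alpha$ and $\beta$ be two decompositions. Split their subproblems into connected components, which changes neither the linking arcs nor the algorithm.

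Call the components of $G-(L_\alpha\cup L_\beta)$ *cells*. The *overlap graph* has one vertex for each $\alpha$ subproblem and one for each $\beta$ subproblem. It has one edge for each cell, joining the two subproblems that contain that cell. Parallel edges are retained. The next result is a Mayer–Vietoris dimension count; a related gluing statement is Lemma 2.3 of Ref. 8.

**Theorem 3.1.** On a network without bridges, the pair $(\alpha,\beta)$ is convergent if and only if $L_\alpha\cap L_\beta=\emptyset$ and the overlap graph is a tree.

*Proof.* Every arc lies on a cycle, and so Eq. (2) requires $L_\alpha\cap L_\beta=\emptyset$. Assume this. The ends of each arc then share a subproblem, and the overlap graph is connected.

Let $p_\alpha$, $p_\beta$, and $p_0$ be the numbers of $\alpha$ subproblems, $\beta$ subproblems, and cells. With $E$ the arc set,

$$\dim Z_\alpha=|E|-|L_\alpha|-n+p_\alpha,\qquad \dim Z_\beta=|E|-|L_\beta|-n+p_\beta$$

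$$\dim(Z_\alpha\cap Z_\beta)=|E|-|L_\alpha|-|L_\beta|-n+p_0$$

Because $\dim Z=|E|-n+1$, the codimension of $Z_\alpha+Z_\beta$ in $Z$ is $p_0-p_\alpha-p_\beta+1$. This is the cycle rank of the overlap graph. □

**Corollary 3.2.** If a network without bridges has a convergent pair with subproblems of size at most $s$, then its treewidth is less than $s$.

*Proof.* Use the subproblems as bags on the overlap tree. Every arc lies in a bag, and every node lies in exactly two bags, which are adjacent. □

*Remark 3.3.* Reference 3 raises the possibility that a sparse all-at-once solver performs comparably to HOC. Corollary 3.2 supports this for convergent pairs on networks. With quadratic costs, Problem (1) reduces to a weighted Laplacian system, and elimination along the overlap tree solves it in $O(ns^2)$ arithmetic operations. That is the order of the cost of one dense factorization of each of $n/s$ subproblems of size $s$.

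## IV. Convergence with Many Decompositions

Assume that $G$ has degree at most $\Delta\ge3$ and that its cycles of length at most $\ell$ span $Z$. Put

$$b=\Delta-1,\qquad \omega=2\Delta,\qquad \rho=\lceil\ell/4\rceil$$

Counting nonbacktracking walks shows that

$$\text{at most }\omega b^i\text{ arcs have an end within distance }i\text{ of a given node} \tag{4}$$

The same bound holds for the number of nodes within distance $i$.

### A. Labels and Rivals

Choose a basis $\mathcal C$ of $Z$ consisting of cycles of length at most $\ell$. Its arc–cycle matrix has a nonsingular square submatrix that uses all the columns. A nonzero term of the determinant assigns to each $C\in\mathcal C$ an arc $e(C)$ of $C$, with different cycles receiving different arcs.

Choose an arc $g(C)$ opposite to $e(C)$, so that deleting both from $C$ leaves two paths of at most $\lceil\ell/2\rceil\le2\rho$ nodes each. We call $g(C)$ the *label* of $C$. Many cycles may have the same label.

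For a node $v$ on one of these paths, let $a_C(v)$ and $a'_C(v)$ be its distances along the path to the ends at $e(C)$ and $g(C)$, respectively. Then

$$a_C(v)+a'_C(v)\le2\rho-1 \tag{5}$$

The *depth* of $v$ in $C$ is $\min\{a_C(v),a'_C(v)\}$. It is at most $\rho-1$, and at most four nodes of $C$ have any given depth.

Let $\mathcal R\subseteq\mathcal C$ be a set of cycles that remain to be placed in subproblems. A *rival* of $C\in\mathcal R$ is a label $g(C')\ne g(C)$, where $C'\in\mathcal R$ shares with $C$ a node whose depth in $C'$ is at most its depth in $C$.

**Lemma 4.1.** Let $0\le r\le\rho$ be an integer. Suppose that the cycles of $\mathcal R$ through any one node have at most $3\omega b^{\rho-r}$ different labels. Then each cycle of $\mathcal R$ has at most

$$K_r=12\omega(r+1)b^{\rho-r}$$

rivals.

*Proof.* If a node $v$ of depth $i$ gives rise to the rival $g(C')$, then $e(C')$ or $g(C')$ has an end within distance $i$ of $v$. Either arc determines the label. By Eq. (4), $v$ accounts for at most $2\omega b^i$ rivals. Use this bound for $i<\rho-r$, and use the hypothesis for the other $r$ depths. The total is at most $4(2+3r)\omega b^{\rho-r}\le K_r$. □

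### B. Coloring Rounds

Given a coloring of the arcs, call $C\in\mathcal R$ *blocked* if one of its rivals has the same color as $g(C)$.

**Lemma 4.2.** A coloring with $p$ colors yields $p$ decompositions, with subproblems of size at most $2b^{\lceil\ell/2\rceil}$, such that every unblocked cycle lies in a subproblem.

*Proof.* Fix a color, and consider the unblocked cycles whose labels have that color. If two of them had different labels and a common node, then one in which that node has the greater or equal depth would be blocked. The unions of these cycles, taken label by label, are therefore disjoint. Make their node sets subproblems, and make all other nodes singletons.

Every node of the subproblem with label $g$ is reached from an end of $g$ by a path that avoids $g$ and has fewer than $\lceil\ell/2\rceil$ arcs. There are at most $2\sum_{i<\lceil\ell/2\rceil}b^i\le2b^{\lceil\ell/2\rceil}$ such nodes. □

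**Lemma 4.3.** Suppose that every cycle of $\mathcal R$ has at most $K$ rivals. Color the arcs independently and uniformly with $p=64b^4K$ colors. Let $\mathcal S\subseteq\mathcal R$ contain at most $M$ cycles with any one label, and let $Y$ be the number of blocked cycles in $\mathcal S$. Then, for every integer $h\ge1$,

$$\Pr\left[Y>\frac{|\mathcal S|}{2b^2}+2hM\right]\le2^{-h}$$

*Proof.* First consider $j$ cycles with distinct labels. If all are blocked, draw an arrow from each label to a rival of the same color. The arrows have distinct tails and form no loops. Their cycles are therefore disjoint and have length at least two. Deleting one arrow from each such cycle leaves a forest with $i\ge j/2$ arrows.

For a fixed forest, the probability that each arrow has equally colored ends is $p^{-i}$. There are at most $2^j$ choices for the set of tails, and then at most $K^i$ choices for the heads. The probability that all $j$ cycles are blocked is thus at most

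$$2^j(K/p)^{j/2}=\varepsilon^j,\qquad \varepsilon=1/(4b^2)$$

Expand $Y^h$ as a sum over sequences of $h$ cycles of $\mathcal S$. Each position with a new label has at most $|\mathcal S|$ choices and contributes a factor $\varepsilon$ to the preceding bound. Each position that repeats an earlier label has at most $hM$ choices. Hence $\mathbb E[Y^h]\le(\varepsilon|\mathcal S|+hM)^h$, and Markov's inequality completes the proof. □

We use the Lovász local lemma in the following form (Ref. 10). Suppose that each of finitely many events has probability at most $1/(3J)$ and is mutually independent of all but at most $J$ of the events, itself included. Then with positive probability none of them occurs.

**Theorem 4.4.** Let $G$ have degree at most $\Delta\ge3$, and let its cycles of length at most $\ell$ span $Z$. Then $G$ has a convergent family of at most $C_\Delta(\Delta-1)^{\ell/4}$ decompositions with subproblems of size at most $2(\Delta-1)^{\lceil\ell/2\rceil}$. The constant $C_\Delta$ depends only on $\Delta$.

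*Proof.* Put $J=\ell\omega b^{2\ell}$ and $h=\lceil\log_2(3J)\rceil=O_\Delta(\ell)$. Let $r_*=\lfloor\rho/5\rfloor$ if $h\le b^{\rho/5}$, and let $r_*=0$ otherwise. For fixed $\Delta$, the second case occurs for only finitely many $\ell$. Put $M=b^{2r_*}$.

For a node $v$ and $0\le j\le r_*$, consider the basis cycles through $v$ with $a_C(v)\le\rho+j$. By Eq. (4) there are at most $\omega b^{\rho+j}$ of them. Call a label *heavy* for $(v,j)$ if it occurs on more than $M$ of these cycles. There are at most $\omega b^{\rho+j}/M\le\omega b^{\rho-j}$ heavy labels. Let $\mathcal S_j(v)$ consist of those of the cycles whose labels are not heavy.

We construct sets $\mathcal C=\mathcal R_0\supseteq\cdots\supseteq\mathcal R_{r_*}$ such that

$$|\mathcal S_j(v)\cap\mathcal R_r|\le\omega b^{\rho+j-2r}\qquad\text{for all }v\text{ and }0\le j\le r_* \tag{6}$$

This holds for $r=0$.

Suppose that it holds for some $r\le r_*$. A cycle of $\mathcal R_r$ through $v$ belongs to $\mathcal S_r(v)$, has a label that is heavy for $(v,r)$, or satisfies $a_C(v)>\rho+r$. In the last case $a'_C(v)<\rho-r$ by Eq. (5). By Eqs. (4) and (6) and the count of heavy labels, each case accounts for at most $\omega b^{\rho-r}$ labels. Lemma 4.1 now shows that every cycle of $\mathcal R_r$ has at most $K_r$ rivals.

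If $r<r_*$, color the arcs at random with $64b^4K_r$ colors, and let $\mathcal R_{r+1}$ be the set of blocked cycles. Note that

$$2hM\le2b^{\rho/5+2r_*}\le2b^{\rho-2r_*}\le\tfrac12\omega b^{\rho+j-2(r+1)}$$

By Lemma 4.3, for each $(v,j)$ the probability that Eq. (6) fails at $r+1$ is at most $2^{-h}\le1/(3J)$. This event depends only on the colors of arcs with both ends within distance $\ell$ of $v$. It is mutually independent of the events at nodes more than $2\ell$ from $v$, and at most $J$ events remain. The local lemma supplies a coloring that preserves Eq. (6).

Finally, keep $\mathcal R=\mathcal R_{r_*}$ fixed and take $h$ independent random colorings with $2K_{r_*}$ colors each. A given cycle $C$ is blocked in all of them with probability at most $2^{-h}$. This event depends only on arcs with both ends within distance $\ell$ of a fixed end of $e(C)$. By Eq. (4) the local lemma applies again, and so every remaining cycle can be made unblocked in at least one coloring.

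Apply Lemma 4.2 to all the colorings. Every basis cycle lies in a subproblem, and Eq. (2) holds. The number of decompositions is at most

$$64b^4\sum_{r<r_*}K_r+2hK_{r_*}$$

This is $O_\Delta(b^\rho)$, because $\sum_r(r+1)b^{-r}\le4$ and $h(r_*+1)b^{-r_*}$ is bounded as a function of $\ell$. □

## V. An Obstruction to Convergence

The examples of Sec. VI attach a graph with few small cycles to a core, through a limited number of arcs. Nearly all the circulations that small subproblems can send through this graph must use those arcs. An expander that is rich in triangles keeps the core linear in size.

### A. Two Auxiliary Graphs

We use the Ramanujan complexes of type $\tilde A_2$ over the field with four elements (Ref. 13). They provide arbitrarily large connected 42-regular graphs $X$, each with a set of triangles, that have two properties.

1) The second smallest Laplacian eigenvalue of $X$ is bounded below by a positive absolute constant.

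2) The link of every vertex, formed by the edges opposite to it in the triangles, is the point–line incidence graph of the projective plane of order four.

Thus every edge lies in five of the triangles. Each link has adjacency eigenvalues $\pm5$ and $\pm2$, and so its second smallest Laplacian eigenvalue is 3. We write $N$ for the number of vertices of $X$. The next lemma is Garland's argument (Ref. 14).

**Lemma 5.1.** Every circulation $z$ on $X$ is a linear combination of triangles whose coefficient vector has norm at most $\|z\|$.

*Proof.* Let $z_{uv}=-z_{vu}$ be the flow from $u$ to $v$. Expanding the squares gives

$$\sum_{\text{triangles }uvy}(z_{uv}+z_{vy}+z_{yu})^2=\sum_u\ \sum_{vy\in\operatorname{link}(u)}(z_{uv}-z_{uy})^2-5\|z\|^2$$

Because $\sum_vz_{uv}=0$, the inner sum is at least $3\sum_vz_{uv}^2$. The right side is therefore at least $\|z\|^2$.

Let $\Phi$ be the matrix whose columns are the triangles. Then $\Phi\Phi^T$ maps $Z(X)$, the circulation space of $X$, to itself, with all eigenvalues there at least one. The coefficient vector $\Phi^T(\Phi\Phi^T|_{Z(X)})^{-1}z$ has the required properties. □

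For an integer $m\ge1$, put $U=V(X)\times\{0,1,\dots,m\}$. The *site* of $(x,i)$ is $x$. Call $(x,0)$ a *center*, and call the other elements *satellites*.

**Lemma 5.2.** For all integers $q,m\ge1$ there are $R$ and $0<\lambda<1$ with the following property. For every $X$ as above, there is a loopless multigraph $Q$ on a subset of $U$, without isolated vertices, such that

a) $Q$ has between $q(m-\frac12)N$ and $qmN$ edges, and degree at most $4qm^2$;

b) the sites of adjacent vertices are at distance at most $R$ in $X$;

c) the edges of $Q$ are colored with $q$ colors so that every monochromatic component is a star;

d) every subgraph with $p\le\lambda N$ vertices has cycle rank at most $p/(2qm)$.

*Proof.* Put $w=qm$ and $D=4qm^2$. The number $\lambda$ is fixed below in terms of $q$ and $m$. Let $W$ be the transition matrix of $R$ steps of the lazy random walk on $X$. It is symmetric and stochastic. By property 1, we can choose $R$ independently of $N$ so that $W$ has norm at most $\lambda$ on the vectors with sum zero.

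Independently for each satellite $(x,i)$ and each of the $q$ colors, draw one edge of that color to a center $(y,0)$, chosen with probability $W_{xy}$. This gives $wN$ edges and properties b and c.

Call the probability of a potential edge its *weight*. The total weight at any vertex is at most $w$. A set of distinct potential edges is present with probability at most the product of their weights.

Delete every edge whose center has degree greater than $D$. Given the center of one edge, the expected number of other edges there is at most $w$. That edge is therefore deleted with probability at most $w/D=1/(4m)$. The expected loss is at most $qN/4$ edges.

A *witness of order* $p\le\lambda N$ is a tree on $p$ vertices together with $j=\lceil p/(2w)\rceil$ further edges between those vertices. We estimate the number of witnesses in the original random graph. There are at most $4^p$ rooted plane trees on $p$ vertices. Embedding them one edge at a time shows that the weight products of all potential trees on $p$ vertices sum to at most $|U|(4w)^p$.

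Fix such a tree. Let $V_1$ and $V_2$ be the sets of sites of its satellites and centers. The total weight of the potential edges between its vertices is at most

$$w\,\mathbf 1_{V_1}^TW\mathbf 1_{V_2}\le w\,(p^2/N+\lambda p)\le2\lambda wp$$

The weight products of all choices of $j$ further edges thus sum to at most $(2\lambda wp)^j/j!\le(12\lambda w^2)^j$. When $12\lambda w^2<1$, the expected number of vertices that lie in witnesses is at most

$$(m+1)N\sum_{p\ge1}p\left[4w\,(12\lambda w^2)^{1/(2w)}\right]^p$$

Choose $\lambda$ so small that this is at most $qN/(4D)$. Delete all remaining edges at these vertices. The expected further loss is at most $qN/4$.

Some outcome now satisfies property a. A connected subgraph that violated property d would contain a witness, and no witness survives. Summing over components gives property d for all subgraphs. Finally, discard the isolated vertices. □

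### B. A Dimension Bound

We say that a network $G$ is *built on* $Q$ if it consists of exactly the following parts:

1) a connected *core*;

2) a tree $T_u$ for each vertex $u$ of $Q$, these trees being disjoint from one another and from the core;

3) one *root arc* joining each $T_u$ to the core;

4) one *test arc* joining $T_u$ to $T_v$ for each edge $uv$ of $Q$.

**Lemma 5.3.** Let $G$ be built on the graph $Q$ of Lemma 5.2. Any $k$ decompositions with subproblems of size at most $\lambda N$ satisfy

$$\dim Z-\dim(Z_1+\cdots+Z_k)\ge\left[q(m-\tfrac12)-k(m+2)\right]N \tag{7}$$

*Proof.* Let $\pi:Z\to\mathbb R^{E(Q)}$ be the restriction to the test arcs. The network remains connected when all test arcs are deleted, and so $\pi$ is onto. It suffices to prove that $\dim\pi(Z_t)\le(m+2)N$ for each $t$.

Let $Z_t^0$ consist of the elements of $Z_t$ that vanish on every root arc. Its codimension in $Z_t$ is at most $(m+1)N$. An element of $Z_t^0$ is a sum of circulations $z_P$, one inside each subproblem $P$, and each $z_P$ vanishes on the root arcs.

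Let $F_P$ be the set of edges of $Q$ whose test arcs lie inside $P$. Summing the conservation equations over each $T_u$ shows that $\pi(z_P)$ is a circulation of $Q$ supported on $F_P$. The graph formed by $F_P$ has at most $|P|\le\lambda N$ vertices, and also at most $2|F_P|$ vertices. By Lemma 5.2d, its cycle rank is at most $|F_P|/(qm)$.

The sets $F_P$ are disjoint. Therefore $\dim\pi(Z_t^0)\le|E(Q)|/(qm)\le N$, as required. □

## VI. Example Problems

For each edge $e$ of $Q$, fix a shortest path $\gamma_e$ in $X$ between the sites of its ends. Its length is at most $R$ and may be zero. In this section, *bounded* means bounded independently of $N$. Each $\gamma_e$ meets a bounded number of the other paths.

Both constructions end by reducing degrees. To *split* a node of degree $p$, replace it by a binary tree of depth at most $\lceil\log_2p\rceil$ with $p$ leaves, and attach one of its arcs to each leaf. Every circulation extends uniquely to the new network, and every cycle extends to a cycle. If degrees are bounded, this extension changes norms by a bounded factor. Splitting also removes any parallel arcs at the node.

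### A. Networks That Attain the Upper Bound

**Theorem 6.1.** For every $\Delta\ge3$ and $\ell\ge52$ there are $c>0$ and arbitrarily large networks of degree at most $\Delta$ such that

a) the cycles of length at most $\ell$ span $Z$;

b) every convergent family with subproblems of size at most $cn$ has at least $\frac1{48}(\Delta-1)^{\ell/4-9}$ decompositions.

*Proof.* Put $\sigma=\lfloor(\ell-30)/4\rfloor$, $q=\lfloor b^\sigma/4\rfloor$, and $m=1$. Take $Q$ from Lemma 5.2. Its degree is at most $b^\sigma$.

*The layered graph.* By greedy coloring, assign to each edge $e$ of $Q$ a layer $j(e)\in\{1,\dots,H\}$, with $H$ bounded, so that paths $\gamma_e$ in the same layer are vertex-disjoint. Let $G_0$ be the Cartesian product of $X$ with the path on $\{1,\dots,H\}$.

The circulations of $G_0$ are spanned by cycles of length at most four. Indeed, four-cycles move the flow on all arcs within layers to the first layer. Conservation then forces zero flow between layers, and Lemma 5.1 applies.

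For an edge $e$ at a vertex $u$ of $Q$, define the *port* $p(u,e)=(\operatorname{site}(u),j(e))$. The ports of $u$ lie in distinct layers. Distinguish the following paths of $G_0$:

1) the copy of each $\gamma_e$ in layer $j(e)$;

2) for each $u$, the paths across layers that join consecutive ports of $u$.

A node lies on at most one path of the first kind and four of the second.

For each distinguished path $v_0,\dots,v_r$, add the arcs $v_iv_{r-i}$ with $r-2i\ge2$, starting from the middle. Each new arc closes a cycle of length three or four with arcs already present. The resulting graph $G_1$ has degree at most $42+2+5=49$, and its cycles of length at most four span its circulations. The two ends of each distinguished path are now equal or adjacent.

*The trees.* For each $u$, take a rooted tree $T'_u$ with at most $b$ children at each node and one leaf at depth $\sigma$ for each edge at $u$, and with no other leaves. Join the leaf for $e$ to $p(u,e)$. The graph $G_1$ with these trees attached is the core.

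Let $T_u$ be a second copy of $T'_u$, and join the two roots by the root arc. For $e=uv$, let the test arc join the leaves for $e$ in $T_u$ and $T_v$. Tree nodes have degree at most $\Delta$, and nodes of $G_1$ have degree at most 51. Split every node of $G_1$ to obtain $G$. This network is built on $Q$ and has degree at most $\Delta$. Moreover, $N\le n\le CN$ for some $C=C(\Delta,\ell)$.

*Short cycles.* Before splitting, consider three types of cycles.

1) For each $e=uv$, take the cycle formed by its test arc, the paths from that arc through the roots to $p(u,e)$ and $p(v,e)$, and an arc between these ports if they differ. Its length is at most $4\sigma+6$.

2) For two consecutive ports of $u$, take the path between them through $T'_u$, closed by an arc of $G_1$. Its length is at most $2\sigma+3$.

3) Take all cycles of length at most four in $G_1$.

Given a circulation, subtract cycles of type 1 to clear the test arcs. Conservation then clears the trees $T_u$ and the root arcs. Next, subtract cycles of type 2 to clear all but one of the arcs from $T'_u$ to its ports. Conservation clears the last such arc and $T'_u$. The remainder is spanned by cycles of type 3.

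Splitting adds at most 12 arcs to a cycle for each node of $G_1$ that it visits. The three lengths become at most $4\sigma+30$, $2\sigma+27$, and 52. This proves part a.

*The count.* Put $c=\lambda/C$. By Eq. (7), a convergent family with subproblems of size at most $cn$ has

$$k\ge q/6\ge b^\sigma/48\ge b^{\ell/4-9}/48$$

decompositions. □

### B. Networks on Which One More Decomposition Is Decisive

**Theorem 6.2.** For every $k\ge2$ there are constants $s,S,c>0$ and arbitrarily large networks of degree at most three such that

a) some $k+1$ decompositions with subproblems of size at most $s$ satisfy Eq. (3) with the constant $S$;

b) for any $k$ decompositions with subproblems of size at most $cn$, the space $Z_1+\cdots+Z_k$ has codimension at least $cn$ in $Z$.

*Proof.* Take $Q$ from Lemma 5.2 with $q=k+1$ and $m=4k$.

*The network.* Form $X^+$ from the disjoint union of $X$ and $Q$ by joining each vertex of $Q$ to its site. Its *faces* are the triangles of $X$ and, for each edge $e$ of $Q$, the cycle formed by $e$, $\gamma_e$, and the two joining edges. Faces have bounded length. Every edge of $X^+$ lies in a bounded, positive number of faces, and every edge of $Q$ lies in exactly one.

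Each circulation $y$ on $X^+$ is a combination of faces with coefficient norm $O(\|y\|)$. To see this, clear the edges of $Q$ with their faces and apply Lemma 5.1 to the remainder.

For each face and each edge $e=uv$ on it, create a *copy* of $e$. This is an arc between two new nodes, one called a port at $u$ and the other a port at $v$. For each vertex $v$ of $X^+$, join all its ports in a clique $K_v$. When $u$ belongs to $Q$, include one additional node $r_u$ in $K_u$. The copies and cliques form a connected core.

For each $u$ in $Q$, let $T_u$ be a single node, joined to $r_u$ by the root arc. Add the test arcs. The resulting network has bounded degree. Let $G$ be obtained by splitting all its nodes. Then $G$ has degree at most three, is built on $Q$, and satisfies $N\le n\le CN$ for some $C=C(k)$.

*The lower bound.* The bracket in Eq. (7) equals $(3k-1)/2\ge1$. Part b follows with $c=\lambda/C$.

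*The decompositions.* It suffices to prove part a before splitting, because each splitting tree can be kept within the subproblem of its original node. Consider three families of connected subgraphs:

1) the cliques $K_v$;

2) the *bundles*, each induced by the ports of all copies of one edge of $X^+$;

3) the *face cycles*, each formed by the copies belonging to one face and the clique arcs between consecutive copies.

Within each family, the subgraphs are disjoint and have bounded size.

For each edge $e=uv$ of $Q$ there is also a *test cycle*. It passes through $T_u$, $r_u$, the unique copy of $e$, $r_v$, and $T_v$, and it returns along the test arc. Give it the color of $e$.

For $t=1,\dots,k+1$, take the union of the test cycles of color $t$ and, if $t\le3$, the subgraphs of family $t$. The components of this union, together with the remaining nodes as singletons, form decomposition $t$.

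These subproblems have bounded size. The edges of color $t$ form disjoint stars of bounded size in $Q$, and test cycles from different stars are disjoint. A clique $K_u$ meets only test cycles of edges at $u$. A bundle or a face cycle meets at most one test cycle. Hence no subgraph of family $t$ connects two stars.

*The splitting of a circulation.* Reduce a given circulation $z$ in four stages.

First, subtract test cycles to clear the test arcs. The root arcs then carry no flow.

Second, sum the remaining flow over the copies of each edge. This gives a circulation on $X^+$. Write it as a combination of faces as above, and subtract the same combination of face cycles. The flows on the copies of each edge now sum to zero.

Third, fix one copy in each bundle. Every other copy forms a four-cycle with it inside the bundle. Subtract these four-cycles to clear the other copies. The fixed copy is then clear as well.

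Fourth, the remainder is a sum of circulations inside the cliques.

The first stage uses test cycles, and those of color $t$ lie in $Z_t$. The other three stages use $Z_3$, $Z_2$, and $Z_1$, respectively. All the cycles subtracted have bounded length, each arc lies on a bounded number of them, and their coefficient vectors have norm $O(\|z\|)$. Equation (3) follows, with $S$ depending only on $k$. □

Combining Theorem 6.2 with Proposition 2.1 gives the following corollary.

**Corollary 6.3.** On these networks, HOC with $k+1$ decompositions and bounded subproblems reduces the optimality gap by a factor $\varepsilon\le\frac12$ in $O(\log(1/\varepsilon))$ sweeps. The implied constant depends only on $k$ and $\Lambda/\mu$. Every convergent family of $k$ decompositions has a subproblem with more than $cn$ nodes.

### C. Discussion

Repartitioning during the run, which the algorithm of Ref. 3 permits, does not avoid these bounds. Fix $x^0$ and a value of $k$ excluded by Theorem 6.1 or 6.2, and let $f(x)=\frac12\|x-a\|^2$. There are finitely many families of $k$ decompositions with subproblems of size at most $cn$. Each generates a proper subspace of $Z$. For almost every $a$, the vector $x^*-x^0$ lies in none of these subspaces. No run that uses only $k$ such decompositions then converges to $x^*$, even if they are chosen with knowledge of $a$.

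In degree three, rewriting the constraints does not avoid the bounds either. Replace $A$ by any matrix with kernel $Z$, and suppose that fixing a set $L$ of variables separates the others into blocks of at most $s$ variables. The restriction to a block of a circulation that vanishes on $L$ is again a circulation. Each cycle of $G-L$ therefore lies in one block. In degree three, cycles with a common node have a common arc. The cycles of different blocks thus occupy disjoint sets of at most $s$ nodes, and a decomposition of the original constraints permits the same moves.

The examples cannot be made planar. Planar graphs have asymptotic dimension at most two (Ref. 15). This means that, for each $r$, their nodes can be partitioned into sets of three colors, with diameters bounded in terms of $r$, such that distinct sets of one color are more than $r$ apart. Take $r=2\ell$ and enlarge each set by distance $\ell$. This gives three decompositions that together contain every cycle of length at most $\ell$. For planar networks of bounded degree whose circulations are spanned by such cycles, three decompositions with bounded subproblems are therefore enough. Two are not, by Corollary 3.2, because a square grid has treewidth $\sqrt n$.

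## VII. Conclusions

Consider uncapacitated networks of fixed maximum degree $\Delta\ge3$ whose circulations are spanned by cycles of length at most $\ell$. If subproblem sizes must not grow with the network, the worst-case number of decompositions required by HOC is $\Theta((\Delta-1)^{\ell/4})$. In degree three, for every $k\ge2$, one additional decomposition can separate subproblems of linear size from subproblems of bounded size. No refinement of the rank condition or of the partitioning heuristic can therefore make a fixed number of decompositions sufficient for all sparse problems that can be coordinated with small subproblems.

The lower bounds are asymptotic, and the fractions $c$ supplied by the proofs are very small. The positive results concern equality constraints only. The number of decompositions required when arc capacities can be active is not determined here.

## References

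1. Macko, D., and Haimes, Y. Y., "Overlapping Coordination of Hierarchical Structures," *IEEE Transactions on Systems, Man, and Cybernetics*, Vol. 8, 1978.
2. Park, H., Michelena, N., Kulkarni, D., and Papalambros, P., "Convergence Criteria for Hierarchical Overlapping Coordination of Linearly Constrained Convex Design Problems," *Computational Optimization and Applications*, Vol. 18, 2001.
3. Michelena, N., Papalambros, P., Park, H. A., and Kulkarni, D., "Hierarchical Overlapping Coordination for Large-Scale Optimization by Decomposition," *AIAA Journal*, Vol. 37, 1999.
4. Alon, N., Ding, G., Oporowski, B., and Vertigan, D., "Partitioning into Graphs with Only Small Components," *Journal of Combinatorial Theory, Series B*, Vol. 87, 2003.
5. Thomassen, C., "Two-Coloring the Edges of a Cubic Graph Such That Each Monochromatic Component Is a Path of Length at Most 5," *Journal of Combinatorial Theory, Series B*, Vol. 75, 1999.
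6. Freedman, M., and Hastings, M., "Building Manifolds from Quantum Codes," *Geometric and Functional Analysis*, Vol. 31, 2021.
7. Knauer, K., "Logarithmic Basis Number of Graphs and Regular Matroids," arXiv:2609.02080, 2026.
8. Geniet, C., and Giocanti, U., "Basis Number of Graphs Excluding Minors," arXiv:2601.05195, 2026.
9. Krauthgamer, R., and Lee, J. R., "The Intrinsic Dimensionality of Graphs," *Combinatorica*, Vol. 27, 2007.
10. Molloy, M., and Reed, B., *Graph Colouring and the Probabilistic Method*, Springer, Berlin, 2002.
11. Elek, G., "The Combinatorial Cost," *L'Enseignement Mathématique*, Vol. 53, 2007.
12. Tai, X.-C., and Xu, J., "Global and Uniform Convergence of Subspace Correction Methods for Some Convex Optimization Problems," *Mathematics of Computation*, Vol. 71, 2002.
13. Lubotzky, A., Samuels, B., and Vishne, U., "Explicit Constructions of Ramanujan Complexes of Type $\tilde A_d$," *European Journal of Combinatorics*, Vol. 26, 2005.
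14. Garland, H., "$p$-adic Curvature and the Cohomology of Discrete Subgroups of $p$-adic Groups," *Annals of Mathematics*, Vol. 97, 1973.
15. Bonamy, M., Bousquet, N., Esperet, L., Groenland, C., Liu, C.-H., Pirot, F., and Scott, A., "Asymptotic Dimension of Minor-Closed Families and Assouad–Nagata Dimension of Surfaces," *Journal of the European Mathematical Society*, Vol. 26, 2024.
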